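# Smoothing can be polynomially harder to learn than filtering: empirical Bayes for a random walk in normal noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk with an unknown step law is observed at $n$ times in standard normal noise. We measure regret against the optimal nonlinear filter in the sequential problem, and against the optimal nonlinear smoother in the retrospective problem. For every large $n$ there are two step laws on $[-1,1]$ for which the sequential regret is $O(\log^3 n)$ and the retrospective regret is at least $n^c$, where $c>0$ is absolute. Over all step laws on $[-1,1]^D$, with $D$ fixed and large, the retrospective minimax regret exceeds the sequential one by a power of $n$. In dimension $\lceil\log^3n\rceil$, with polynomially bounded steps, we find the exact exponent: for $k\le n$, the worst class of $2^k$ laws has retrospective regret $\sqrt{nk}\,n^{o(1)}$, while its sequential regret is at most $k\,n^{o(1)}$.

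*Keywords:* empirical Bayes; local level model; minimax regret; sharp threshold; smoothing

## 1. Introduction

Suppose we wish to estimate $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ from $\boldsymbol Y=(Y_1,\dots,Y_n)$ in the local level model
$$Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=\mu_{i-1}+U_i,\qquad \mu_0=0. \tag{1}$$
The variables take values in $\mathbb R^D$. The $\varepsilon_i$ are independent standard normal vectors. The steps $U_i$ are i.i.d., independent of the noise, with an unknown law $G$ in a known class $\mathcal G$.

An oracle who knows $G$ uses $\delta_i=E_G(\mu_i|Y_1,\dots,Y_i)$ in sequential estimation and $\delta_i=E_G(\mu_i|\boldsymbol Y)$ in retrospective estimation. In both problems the minimax regret is
$$\inf_{\hat{\boldsymbol\mu}}\sup_{G\in\mathcal G}\big\{E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2-E\|\boldsymbol\delta-\boldsymbol\mu\|^2\big\}=\inf_{\hat{\boldsymbol\mu}}\sup_{G\in\mathcal G}E\|\hat{\boldsymbol\mu}-\boldsymbol\delta\|^2,$$
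where $\hat\mu_i$ may use the same observations as $\delta_i$. We denote the two values by $R_n^{\rm seq}(\mathcal G)$ and $R_n^{\rm ret}(\mathcal G)$.

Greenshtein, Mantzura and Ritov [6] showed that an empirical Bayes correction can improve on the Kalman filter when the steps are not normal. Their sequential and retrospective theorems are parallel, and the benchmark is the best coordinate-wise correction of a given predictor. We take the optimal filter and smoother as benchmarks, and show that the parallel then fails. Theorem 11 gives three results.

- For a scalar walk with bounded steps, one unknown bit can cost $n^c$ retrospectively. Sequentially it costs $O(\log^3n)$.
- Let $\mathcal G_D$ be the class of all laws on $[-1,1]^D$. For every sufficiently large fixed $D$, the ratio $R_n^{\rm ret}(\mathcal G_D)/R_n^{\rm seq}(\mathcal G_D)$ grows at least as a power of $n$. Both regrets are $o(n)$ for every fixed $D$.
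- With polynomially bounded steps, $k\le n$ unknown bits cost at most $\sqrt{nk}$ retrospectively, up to powers of $D$ and $\log n$. This is attained, up to $n^{o(1)}$, when $D=\lceil\log^3n\rceil$.

The unfavorable laws depend on $n$. Our constant $c$ is very small, and we do not determine the retrospective exponent in a fixed dimension. In particular, we leave open whether the two minimax exponents differ for $\mathcal G_1$.

### 1.1. Examples

#### 1.1.1. *Independent means*

If the $\mu_i$ are themselves i.i.d., the two oracles coincide, so the retrospective problem is never the harder one. For bounded means, Jiang and Zhang [11] obtained regret $O(\log^5n)$. The optimal order is $(\log n/\log\log n)^2$, by Polyanskiy and Wu [16] and Chen and Wu [2].

#### 1.1.2. *Dependent observations*

Tsiamis and Pappas [17] learn the Kalman predictor of a Gaussian system with polylogarithmic regret. Han, Jiang and Wu [9] bound prediction risk in hidden Markov models through redundancy, and our sequential bound follows this approach. In retrospective problems, Han and Zhang [8] treat correlated noise with a coordinate-wise oracle. Fan, Guan, Shen and Wu [4] obtain sublinear regret in regression under conditions on the design.

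#### 1.1.3. *Mismatched estimation and codes*

Verdú [18] and Weissman [19] related the costs of using a wrong prior to relative entropy. In continuous time, the filtering cost is an average of the smoothing costs over lower signal-to-noise ratios. A large gap therefore requires a sharp peak at some noise level. Sharp transitions of the estimation error are familiar for long random codes; see Merhav, Guo and Shamai [12]. Such a code ties all $n$ coordinates together, whereas the walk (1) remembers only its current position.

### 1.2. The main ideas

We index the step laws by a parameter $\theta$. The retrospective regret is large if the information about $\theta$ falls appreciably across a polynomially short interval of noise variances.

In the scalar construction, frequent steps randomize the leading digits of the position, and rarer steps also randomize finer digits. Suitably scaled and reduced modulo one, the walk becomes a process on a tree. The phase passed from a parent to its children is a random $m$th root, on the unit circle, of the parent's own phase. This resembles the tree processes of Mossel [14], and the repeated sharpening of a threshold goes back to Moore and Shannon [13].

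The difficulty is that each level of the tree also amplifies any approximation error made below it. We therefore never approximate the experiment. We prove coarse bounds that hold for the exact experiment at every level. They let us keep one half of the current interval of variances, at the price of a constant factor in the length of the series. The argument does not need to identify which half, a feature it shares with channel polarization [1]. After order $\log n$ levels the interval is polynomially short.

With more coordinates available, we replace roots by linear hashing. A factor $T$ in length then shortens the interval by almost $\sqrt T$, which is the best possible rate.

### 1.3. Essentials of estimation in normal noise

Let $f$ and $g$ be location mixtures of $N(0,1)$, and let $h=\|\sqrt f-\sqrt g\|_2$. By Tweedie's formula, the Bayes rule under $f$ is $y+f'(y)/f(y)$. Jiang and Zhang [11] proved that, for $0<\eta\le1/10$,
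$$\int\Big(\frac{f'}{f\vee\eta}-\frac{g'}{g\vee\eta}\Big)^2f\le Ch^2\max\{|\log\eta|^3,|\log h|\}; \tag{2}$$
see also display (6) of [2].

Write $I$ for mutual information and $\boldsymbol Y(t)=\boldsymbol\mu+\sqrt t\,\boldsymbol\varepsilon$. For bounded $\boldsymbol\mu$, Guo, Shamai and Verdú [7] showed that
$$-\frac d{dt}I(\boldsymbol\mu;\boldsymbol Y(t))=\frac1{2t^2}E\|\boldsymbol\mu-E(\boldsymbol\mu|\boldsymbol Y(t))\|^2. \tag{3}$$

**Lemma 1.** *Let $\theta$ be uniform on $\{0,1\}^k$, and let the steps have a boundedly supported law $G_\theta$. Suppose that $0<t^-<t^+$ and*
$$I(\theta;\boldsymbol Y(t^-))-I(\theta;\boldsymbol Y(t^+))\ge\Delta.$$
*Then, for some $t\in[t^-,t^+]$, the laws of $U_1/\sqrt t$ form a class with $R_n^{\rm ret}\ge2\Delta t^-/(t^+-t^-)$.*

**Proof.** We have $I(\theta;\boldsymbol Y(t))=I(\boldsymbol\mu;\boldsymbol Y(t))-I(\boldsymbol\mu;\boldsymbol Y(t)|\theta)$. By (3), the Bayes regret of the rescaled problem is $-2t\frac d{dt}I(\theta;\boldsymbol Y(t))$. Apply the mean value theorem. □

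### 1.4. The rest of the paper

Section 2 gives the standing assumption. Section 3 contains the retrospective bounds. Section 4 gives the sequential bound and the main theorem. The two explicit constructions of walks, and a covering argument, are in the Appendix.

## 2. Assumptions

The letter $C$ denotes absolute constants, and a subscript indicates dependence on a parameter. No mixing or identifiability condition is imposed.

**Assumption 1.** We have $n\ge3$ and $D\le n$, and every $G\in\mathcal G$ is supported in $[-n^9,n^9]^D$.

The size of a class is measured by its redundancy
$$\kappa=\kappa_n(\mathcal G)=\inf_\Pi\sup_{G\in\mathcal G}{\rm KL}(P_G\|P_\Pi).$$
Here $\Pi$ ranges over priors for $\boldsymbol\mu$ on $[-n^{10},n^{10}]^{nD}$, and $P_G$, $P_\Pi$ are the laws of $\boldsymbol Y$. A uniform mixture gives $\kappa\le\log|\mathcal G|$. Also, $I(G;\boldsymbol Y)\le\kappa$ under any prior on $\mathcal G$.

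**Lemma 2.** *For fixed $D$ and large $n$, $\kappa_n(\mathcal G_D)\le C_Dn^{D/(D+2)}\log^{D+1}n$.*

The proof is in Appendix C.

## 3. Retrospective empirical Bayes estimation

### 3.1. An upper bound

The next lemma uses the fact that $\|\varepsilon\|^2$ fluctuates only on the scale of the square root of the dimension. The same fact underlies the bias bounds in [15].

**Lemma 3.** *Let $X\in[-n^{10},n^{10}]^d$ with $d\le n^2$. Let $Y=X+\varepsilon$, where $\varepsilon$ is standard normal and independent of $(X,Z)$. Then*
$$E\|E(X|Y,Z)-E(X|Y)\|^2\le C\sqrt d\,\log n\,\{1+I(Z;Y)\}.$$

**Proof.** Put $\iota=\log\{p(Y|Z)/p(Y)\}$. Its gradient in $Y$ is $\nabla\iota=E(X|Y,Z)-E(X|Y)$, which has conditional mean zero given $Y$. Gaussian integration by parts gives
$$E(d-\|\varepsilon\|^2)\iota=-E\,\varepsilon\cdot\nabla\iota=E(X-Y)\cdot\nabla\iota=E\|\nabla\iota\|^2.$$
The event $|d-\|\varepsilon\|^2|\le C\sqrt d\log n$ contributes at most $C\sqrt d\log n\,E|\iota|$, and $E|\iota|\le I(Z;Y)+2/e$. Since $|\iota|\le2n^{11}\|Y\|+n^{22}$, the chi-square tail bound makes the remaining contribution at most 1 when $C$ is large. □

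**Theorem 4.** *Under Assumption 1, $R_n^{\rm ret}(\mathcal G)\le CD^{3/2}\sqrt{n(1+\kappa)}\,\log^2n$.*

**Proof.** The regret of $\boldsymbol Y$ is at most $nD$, so we may assume $\kappa\le n$.

We may also restrict estimators to the cube containing $\boldsymbol\mu$. Their risk functions are then equicontinuous in $\boldsymbol\mu$, so their regrets are equicontinuous in $G$ for weak convergence. By compactness and the minimax theorem, it suffices to bound the Bayes regret under every finitely supported prior on $\mathcal G$.

Cut time into blocks of length $\ell=\lceil n/(1+\kappa)\rceil$, the last possibly shorter, and index the blocks by $s$. The Bayes regret is at most
$$\sum_sE\|E(\boldsymbol\mu_s|\boldsymbol Y,G)-E(\boldsymbol\mu_s|\boldsymbol Y_{\le s})\|^2.$$
Apply Lemma 3 conditionally on $\boldsymbol Y_{<s}$, with $Z=(G,\boldsymbol Y_{>s})$. The information term is
$$I(G;\boldsymbol Y_s|\boldsymbol Y_{<s})+I(\boldsymbol Y_{>s};\boldsymbol Y_s|G,\boldsymbol Y_{<s}).$$
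The first terms sum to at most $\kappa$. By the Markov property, the second is at most the information that $\boldsymbol Y_{>s}$ carries about the position at the end of block $s$, given $G$. Revealing the later steps, which are independent of that position, bounds this by $\frac D2\log(1+n^{21})$.

The total is at most $C\sqrt{\ell D}\log n\,\{\kappa+(n/\ell)D\log n\}$, as required. □

### 3.2. A lower bound in fixed dimension

A *phase channel* is a family $(p_x)_{x\in\mathbb R}$ of positive probability densities with three properties:

- (a) $p_{x+1}=p_x$.
- (b) At each outcome, $x\mapsto p_x$ extends to an entire function.
- (c) For each real $y$, some measure-preserving bijection of the sample space carries $p_x$ to $p_{x+y}$ for all $x$.

Put $L_z=p_z/p_0$, and let $\dot L$ be its derivative at $z=0$. Moments of these variables are taken under $p_0$. Let $\Phi=E\dot L^2$ be the Fisher information, and let $d(x)=\|\sqrt{p_x}-\sqrt{p_0}\|_2$. Call the channel *$\rho$-regular* if
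$$E|L_z|^4\le3\quad\text{for all complex }|z|\le\rho.$$

**Lemma 5.** *For a $\rho$-regular channel, $\Phi\le C/\rho^2$. For complex $z$ and real $x$ of modulus at most $\rho/2$,*
$$E|L_z|^4\le1+6\Phi|z|^2+C|z|^3/\rho^3,\qquad d(x)\ge\tfrac12\sqrt\Phi\,|x|-Cx^2/\rho^2. \tag{4}$$
*If $\rho\ge1$, then*
$$\Phi+\sup_{x\in\mathbb R}\|p_x-p_0\|_1\le Ce^{-4\rho}. \tag{5}$$

**Proof.** By Cauchy's formula, the $j$th Taylor coefficient of $L_z$ has $L^4$ norm at most $3^{1/4}\rho^{-j}$. Hence $\|\dot L\|_4\le C/\rho$, and $u=L_z-1$ satisfies $\|u-z\dot L\|_4\le C|z|^2/\rho^2$. Analytic continuation gives $Eu=0$. The two parts of (4) now follow from
$$|1+u|^4\le1+4\,{\rm Re}\,u+6|u|^2+4|u|^3+|u|^4$$
and, for real $u\ge-1$, from $|\sqrt{1+u}-1-u/2|\le u^2/2$.

By (c), $\|p_z\|_1\le3^{1/4}$ throughout the strip $|{\rm Im}\,z|\le\rho$. Shifting the contour, the $j$th Fourier coefficient of $x\mapsto p_x$ has $L^1$ norm at most $3^{1/4}e^{-2\pi|j|\rho}$. Thus $E|\dot L|$ and $\|p_x-p_0\|_1$ are at most $Ce^{-2\pi\rho}$. Finally, $\Phi\le(E|\dot L|)^{2/3}(E\dot L^4)^{1/3}$. □

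Given a phase channel $W$, an integer $m$ and a number $T>1$, define a channel $W[m,T]$ as follows. On input $x$, draw $l$ uniformly from $\{0,\dots,m-1\}$, and draw $N$ from the geometric law on $\{1,2,\dots\}$ with mean $T$. Report $N$ and $N$ independent outputs of $W$ at the common input $(x+l)/m$. This is again a phase channel. We mark its quantities by a tilde.

From now on, $b$ is a sufficiently large absolute integer constant, $m_0=(b^4)!$ and $\rho_0=(14b)^{-1/2}$.

**Lemma 6.** *Let $W$ be $\rho_0$-regular, with $\Phi\le\bar\Phi$ for some $\bar\Phi\in[b^{-5},b^2]$. Let $m$ be a positive multiple of $m_0$, and suppose that $\lambda=T\bar\Phi/m^2$ lies in $[1/b,b]$.*

(i) *$W[m,T]$ is $(14\lambda)^{-1/2}$-regular.*

(ii) *If $\Phi=\bar\Phi$ and $\lambda=b$, then $\|\tilde p_{1/2}-\tilde p_0\|_1\ge1$.*

**Proof.** (i) Let $|z|\le(14\lambda)^{-1/2}$ and $w=z/m$. Then $|w|\le\rho_0/2$, and $|w|/\rho_0^3=O(b^2/m)$ is much smaller than $\bar\Phi$. By (4),
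$$E|L_w|^4\le1+7\bar\Phi|w|^2\le1+\frac1{2T}.$$
The function $(u,v)\mapsto|u|^4/v^3$ is convex on $\mathbb C\times(0,\infty)$. Together with (c), this gives
$$E|\tilde L_z|^4\le E\Big(1+\frac1{2T}\Big)^N=\frac{1+1/(2T)}{1-(T-1)/(2T)}\le3.$$

(ii) Put $K=b^4$. By (4), $d(x)\ge\sqrt\Phi|x|/4$ for $|x|\le1/K$. For any real $y$, Dirichlet's approximation theorem gives integers $a$ and $1\le q\le K$ with $|qy-a|\le1/K$. Since $d$ is periodic and subadditive,
$$q\,d(y)\ge d(qy-a)\ge\sqrt\Phi\,|qy-a|/4.$$
So $d(y)\ge\sqrt\Phi\,{\rm dist}(y,F)/4$, where $F$ is the set of fractions with denominator at most $K$. Modulo one, $F$ has at most $K^2$ points, and all of them are multiples of $1/m$.

Given $N$, subadditivity of the square root bounds the Hellinger affinity of $\tilde p_0$ and $\tilde p_{1/2}$ by
$$\sum_{l=0}^{m-1}\Big\{1-\tfrac12d^2\Big(\frac{l+1/2}m\Big)\Big\}^N\le K^2\sum_{j\in\mathbb Z}\exp\Big\{-\frac{N\Phi(j+1/2)^2}{32m^2}\Big\}.$$
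When $N\ge T/10$, this is at most $Cb^8e^{-b/1280}\le1/10$. Also $P(N<T/10)\le1/10$. The unconditional affinity is therefore at most $1/5$, which implies (ii). □

We now iterate. Fix an integer $B\ge2$. The channel $W_0(t)$ reports a geometric variable $\ell$ of mean $B^2$, together with
$$x+N(0,tB^2/\ell)\pmod 1.$$
Set $W_j(t)=W_{j-1}(t)[m_j,T_j]$.

**Corollary 7.** *Let $m_1,m_2,\dots$ be positive multiples of $m_0$. One can choose $T_j=\tau_jm_j^2>1$, where $\tau_j\le b^4$ depends only on the earlier levels, and intervals $[t_j^-,t_j^+]\subset[1/b,b]$ of length at most $b2^{-j}$, such that:*

- (A) *$W_j(t)$ is $\rho_0$-regular throughout the interval;*
- (B) *$\|p_{1/2}-p_0\|_1\ge1$ for $W_j(t_j^-)$;*
- (C) *$W_j(t_j^+)$ is $(b/14)^{1/2}$-regular.*

**Proof.** Reduction modulo one can only decrease $E|L_z|^4$. A normal integral then gives $E|L_z|^4\le E\exp\{6|z|^2\ell/(tB^2)\}$ for $W_0(t)$. If $|z|^2\le t/14$, this is at most $E\{1+1/(2B^2)\}^\ell\le3$. Thus (A) and (C) hold on $[1/b,b]$. Property (B) holds because, at $t=1/b$, the noise variance is at most $10/b$ with probability at least $9/10$.

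Suppose that (A)–(C) hold at level $j$. The Fisher information $\Phi(t)$ is nonincreasing, since larger $t$ can be simulated by adding noise. By (A), it is at most $b^2$. By (B) and $\|p_{1/2}-p_0\|_1\le\sqrt\Phi/2$, it is at least 1 at the left end. By (C) and (5), it is at most $b^{-5}$ at the right end.

If $\Phi\ge b^{-3}$ at the midpoint, keep the right half of the interval. Otherwise keep the left half. In either case, the value $\Phi^*$ at the new left end is at least $b^{-3}$, and the value at the new right end is at most $\Phi^*/b^2$.

Take $\tau_{j+1}=b/\Phi^*$. Lemma 6 with $\bar\Phi=\Phi^*$ gives (A) and (B). At the right end it applies with $\bar\Phi=\Phi^*/b^2$, that is, with $\lambda=1/b$, and gives (C). □

Appendix A realizes these channels inside a random walk, with the following result.

**Proposition 8.** *There is an absolute $c_0>0$ with the following property. For fixed $D$, large $n$ and any integer*
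$$1\le k\le\max\{1,\;n^{(D-1)/(D+1)}/\log^6n\},$$
*some class $\mathcal G\subset\mathcal G_D$ of at most $2^k$ laws has $R_n^{\rm ret}(\mathcal G)\ge c_0k(n/k)^{c_0}$.*

### 3.3. Attaining the upper bound

In slowly growing dimension, the exponent $c_0$ can be raised to match Theorem 4. The proof is in Appendix B.

**Proposition 9.** *Let $\epsilon>0$ and $D=\lceil\log^3n\rceil$. For large $n$ and any integer $1\le k\le n/C_\epsilon$, some class of at most $2^k$ laws satisfying Assumption 1 has*
$$R_n^{\rm ret}\ge C_\epsilon^{-1}k(n/k)^{1/2-\epsilon}.$$

## 4. Sequential estimation

The sequential bound needed for the comparison follows from (2) and the chain rule.

**Proposition 10.** *Under Assumption 1, $R_n^{\rm seq}(\mathcal G)\le CD(1+\kappa)\log^3n$.*

**Proof.** Choose $\Pi$ with $\sup_G{\rm KL}(P_G\|P_\Pi)\le\kappa+1$. Fix one coordinate $y$ of $Y_i$. Let $f$ and $g$ be its conditional densities under $P_G$ and $P_\Pi$, given the past and the other coordinates of $Y_i$. Both are normal mixtures. The oracle uses $y+f'/f$, and we use $y+g'/(g\vee\eta)$ with $\eta=n^{-30}$.

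By Jensen's inequality, $\int(f'/f)^4f\le3$. By Assumption 1, $\int_{f<\eta}f\le Cn^{-20}$. So replacing $f'/f$ by $f'/(f\vee\eta)$ costs at most $C/n$ in mean square.

Since $h^2\le{\rm KL}(f\|g)$, inequality (2) bounds the regret of this coordinate by $C\log^3n\,E\,{\rm KL}(f\|g)+C/n$. By the chain rule, these divergences sum over times and coordinates to at most $D\,{\rm KL}(P_G\|P_\Pi)$. □

We can now state the main result.

**Theorem 11.** *There is an absolute constant $c>0$ for which the following hold.*

(i) *Let $D=1$. For every large $n$, some class of two laws on $[-1,1]$ has*
$$R_n^{\rm seq}\le C\log^3n,\qquad R_n^{\rm ret}\ge n^c.$$

(ii) *For every fixed $D$ and large $n$,*
$$R_n^{\rm seq}(\mathcal G_D)\le C_D\,n^{1-\frac2{D+2}}\log^{D+4}n,$$
$$n^{1-\frac{2(1-c)}{D+1}}\le R_n^{\rm ret}(\mathcal G_D)\le C_D\,n^{1-\frac1{D+2}}\log^{(D+5)/2}n.$$
*If $D+2>1/c$, the retrospective regret therefore exceeds the sequential regret by a positive power of $n$.*

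(iii) *Let $D=\lceil\log^3n\rceil$. Take suprema over classes of at most $2^k$ laws satisfying Assumption 1. Uniformly in $1\le k\le n$,*
$$\sup_{\mathcal G}R_n^{\rm seq}(\mathcal G)\le Ck\log^6n,\qquad\sup_{\mathcal G}R_n^{\rm ret}(\mathcal G)=\sqrt{nk}\;n^{o(1)}.$$

**Proof.** The upper bounds follow from Theorem 4 and Proposition 10, using $\kappa\le\log|\mathcal G|$ or Lemma 2.

Take $c=c_0/2$. Proposition 8 gives the lower bound in (i) with $k=1$, and the lower bound in (ii) with the largest permitted $k$. The last claim in (ii) holds because $(1-c)(D+2)<D+1$ exactly when $D+2>1/c$.

For (iii), apply Proposition 9 with $\min\{k,\lfloor n/C_\epsilon\rfloor\}$ in place of $k$. Here $\epsilon$ is arbitrary. □

## Appendix A: Proof of Proposition 8

All limits are taken as $n\to\infty$ with $D$ fixed.

*Parameters.* Put $S_0=n/(400k)$, which is at least $n^{2/(D+1)}/400$. Let
$$B=\lfloor S_0^{0.45}\rfloor,\qquad V_0=\lfloor B/\log^2n\rfloor,\qquad J=\Big\lfloor\frac{\log(S_0/B^2)}{\log(b^4m_0^2)}\Big\rfloor.$$
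Apply Corollary 7 with $m_j=m_0$ for $j<J$. Write $M_j=m_1\cdots m_j$, $\Lambda=T_1\cdots T_J$ and $S=B^2\Lambda$. Choose $m_J$ to be the least multiple of $m_0$ for which $S\ge S_0$. Then $S\le4S_0$, and
$$100k\le n/S\le400k,\qquad\Lambda=O(S^{0.1}),\qquad2^J\ge S_0^{c_1}/2$$
for an absolute $c_1>0$. Write $t^\pm=t_J^\pm$.

Choose $k$ points $w_1,\dots,w_k$ in $[0,b^{-1/2}]^{D-1}$ at pairwise sup-distance at least $S^{-1/2}\log^2n$. The bound on $k$ permits this. When $D=1$ we have $k=1$, and these points are not needed.

*The step law $G_\theta$.* With probability $1-B^{-2}$ the step is zero. Otherwise it is a *jump*, with a random level in $\{0,\dots,J\}$. The level is at least $j$ with probability $1/(T_1\cdots T_j)$. A jump of level $J$ also has a uniform *label* $v\in\{1,\dots,k\}$.

The first coordinate of a jump of level $j$ is
$$B^{-1}\Big\{3(j+1)V_0+V+F+\mathbf 1(j=J)\frac{\theta_v}{2M_J}\Big\}.$$
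Here $V$ is uniform on $\{0,\dots,V_0-1\}$, and $F$ is independently uniform on $M_j^{-1}\mathbb Z\cap[0,1)$. The other coordinates equal $w_v$ if $j=J$ and vanish otherwise. For large $n$ all steps lie in $[0,b^{-1/2}]^D$. The rescaling in Lemma 1 therefore produces laws in $\mathcal G_D$.

A *$j$-block* starts at a jump of level at least $j$ and ends just before the next such jump. We call 0-blocks *leaves* and $J$-blocks *epochs*. An epoch has mean length $S$ and contains $\Lambda$ leaves on average. Its *shape* consists of its jump times, relative to its start, their levels, and its length.

Let $x_j$ be $M_jB$ times the first coordinate of the position, modulo one. For $j<J$, jumps of level at most $j$ leave $x_j$ unchanged. A jump of level $j$ makes $x_0$ uniform among the values compatible with the new $x_j$. For $j\ge1$, a $j$-block contains a geometric number of $(j-1)$-blocks, with mean $T_j$.

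Let $y_s$ be $B$ times the average of the first observed coordinate over leaf $s$. By the preceding paragraph, the shape of epoch $e$ and the fractional parts of its $y_s$ form an output of $W_J(t)$. The input $X_e$ lies in $\{0,1/2\}$. If the epoch starts with label $v$, then
$$X_e-X_{e-1}=\theta_v/2\pmod1. \tag{6}$$
Let $\sigma_e$ be the total variation distance between the outputs at $0$ and $1/2$, given the shape. The $\sigma_e$ are i.i.d. By Corollary 7 and (5),
$$E\sigma_e\ge\tfrac12\ \text{ at }t^-,\qquad E\sigma_e\le Ce^{-4\sqrt{b/14}}\ \text{ at }t^+. \tag{7}$$

*Information at $t^+$.* Reveal all jump times, levels and labels, and the signal before the first epoch. Call this information $\Sigma$; it is independent of $\theta$. Also extend the data to the end of the last epoch begun by time $n$. On average $n/S$ epochs are involved. Given $\Sigma$, their $y_s$ are sufficient for $\theta$.

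Given $\Sigma$ and the inputs, the fractional parts in different epochs are independent. A binary-input channel with total variation distance $\sigma$ can be simulated from a channel that reveals its input with probability $\sigma$. It therefore carries information at most $\sigma\log2$. By Wald's identity, the fractional parts carry at most $400k\,E\sigma_e$ about $\theta$. By (7), this is at most $k/1000$ for large $b$.

Now consider the integer parts. Let $\zeta_s$ be the noise in $y_s$. Let $y_0$ be $B$ times the revealed first coordinate just before the first epoch, and put $\zeta_0=0$. Up to a known integer,
$$\lfloor y_s\rfloor-\lfloor y_{s-1}\rfloor=V_s+e_s,\qquad|e_s|\le2+|\zeta_s|+|\zeta_{s-1}|.$$
The $V_s$ are jointly independent of $\theta$, $\Sigma$, the integers $e_s$ and the fractional parts.

Bound the entropy of $V_s+e_s$ by its cross-entropy against the mass function $2^{-{\rm dist}(\cdot,[0,V_0-1])}/(V_0+2)$. Given $\Sigma$, the result is at most
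$$\log V_0+\{2+E(e_s^2|\Sigma)\}/V_0.$$
The term $\log V_0$ is the entropy of $V_s$ and carries no information about $\theta$. A leaf has $E\zeta_s^2=tB^2E(1/\ell)=O(\log n)$. By Wald's identity, the integer parts therefore add $O(k\Lambda\log n/V_0)=o(k)$. Hence
$$I(\theta;\boldsymbol Y(t^+))\le k/500. \tag{8}$$

*Information at $t^-$.* We first estimate $\theta$ with $\Sigma$ known. Cut time into cells of length $B$, and discard the cells containing jumps. A leaf of length $\ell$ loses at most $2B$ observations. The law of its average modulo one changes by at most $2B/\ell$ in total variation, where an empty average is taken to be uniform. Thus $\sigma_e$ decreases on average by at most $4\Lambda B\,E(1/\ell)=o(1)$.

Estimate each $X_e$ by the likelihood ratio test based on these trimmed averages, breaking ties at random. By symmetry, its error probability given $\Sigma$ is the same for both inputs. Errors in different epochs are conditionally independent.

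For each $v$, apply (6) to the first epoch $e\ge2$ with label $v$. Labels are independent of shapes, so the error probability is at most
$$\tfrac12\{1-E\sigma_{e-1}\sigma_e\}+o(1)\le\tfrac38+o(1).$$
The end of that epoch has mean at most $(k+2)S\le3n/100$. It exceeds $n/2$ with probability at most $0.06$. So the expected fraction of wrong coordinates is at most $0.435+o(1)$.

We now remove the use of $\Sigma$. With probability $1-o(1)$, the noise average over every interval, in every coordinate, is at most $\log n$ divided by the square root of the interval's length. Assume this event.

Estimate the first coordinate at the end of each cell by averaging its last $H=\lceil\log^7n\rceil$ observations. Call a jump *bad* if it falls among those observations or shares its cell with another jump. The expected number of bad jumps is $O(nH/B^3)=o(k)$.

The ranges of jump sizes for different levels are separated from each other, and from zero, by at least $2V_0/B\sim2\log^{-2}n$. The estimation errors are at most $\log^{-5/2}n$. So the estimated increments identify the cells containing jumps, and their levels, except in at most two cells per bad jump.

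Estimate a label from the difference of the averages of the other coordinates over the two adjacent epochs. The nearest $w_v$ is correct if both epochs are correctly delimited and have length at least $S/\log n$. The expected number of shorter epochs is $O(k/\log n)$.

This produces an ordered list of pairs, each consisting of a label and an estimated bit. Each bad jump or short epoch inserts, deletes or changes $O(1)$ entries. Each such entry affects $O(1)$ coordinates of the estimate of $\theta$. The expected fraction of errors thus remains below $0.44$. By Fano's inequality,
$$I(\theta;\boldsymbol Y(t^-))\ge2(0.06)^2k. \tag{9}$$

By (8) and (9), Lemma 1 applies with $\Delta=k/200$. It gives regret at least $k2^J/(100b^2)$, which proves the proposition. □

## Appendix B: Proof of Proposition 9

Entropies in this appendix are in bits, and linear forms are over $\mathbb F_2$. For a random binary vector $\xi$ with side information $O$, write $\iota=-\log_2P(\xi|O)$. We use two standard facts.

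- **(H1)** At most $2^\iota$ vectors are at least as probable as $\xi$ given $O$. A fixed nonzero vector is annihilated by $r$ independent uniform linear forms with probability $2^{-r}$.
- **(H2)** Let $Z$ be an $r$-bit function of $(\xi,O)$, where $r$ may depend on $O$. Let $f$ be an independent uniform linear form. For $s>0$, the bit $f(\xi)$ is within $P(\iota<r+2s)+2^{1-s/2}$, in joint total variation, of a fair bit independent of $(O,Z,f)$.

Fact (H2) is a version of the leftover hash lemma [10]. To check it, note that $P(Z|O)<2^{-r-s}$ has probability at most $2^{-s}$. Outside this event and the event $\iota<r+2s$, we have $P(\xi|O,Z)\le2^{-s}$. By Parseval's identity, vectors of such small probability contribute a bias of mean square at most $2^{-s}$.

### B.1. An auxiliary experiment

Consider finitely many one-bit *registers*, initially zero. The steps are i.i.d. Each has a public *mark* and some private fair bits. The mark specifies which private bits, or coordinates of $\theta$, are added to which registers. It also specifies which registers are *read*, meaning that their values are disclosed. No register is both read and written in one step.

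There is one further bit $u_i$, to which every step adds a private fair bit. We observe $u_i/2+N(0,t)$ modulo one, where $t\in[1,3/2]$.

Suppose that there are $O(\log n)$ registers and at most $n^2$ possible marks. We claim that some walk satisfying Assumption 1, in dimension $O(\log^2n)$, has the same information about $\theta$ up to $o(1)$, for each such $t$.

Each register is stored by Wyner's coset coding [20]. Let $h(t)$ be the entropy of a fair bit $w$ given $w/2+N(0,t)$ modulo one. By strict concavity of entropy, $h$ is strictly increasing. Take $d=\lceil C\log n\rceil$, a uniform $w\in\mathbb F_2^d$, and a uniform matrix $F$ with $d$ columns and $\lceil d\{h(3/4)+h(1)\}/2\rceil$ rows. Chernoff's bound, (H1) and (H2) show that some fixed $F$ and linear form $f$ have the following properties, with errors $O(n^{-8})$:

- At variance $3/4$, the vector $w$ can be recovered from $Fw$ and a noisy observation of $w/2$ modulo one.
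- At variance $1$, the bit $f(w)$ is fair and independent of those data.

By translation, both properties also hold conditionally on $Fw=0$.

Give each register $d$ coordinates. At a step where it is read, these coordinates do not move. At any other step, let $z$ be the bit added to it, possibly zero. Its coordinates move by $w/2$, where $w$ is uniform subject to $Fw=0$ and $f(w)=z$. Each also moves by an independent uniform integer in $\{1,\dots,n^8\}$. One further coordinate stores $u_i/2$ modulo one, with the same kind of integer increments. A last coordinate moves by $n$ times the index of the mark.

The auxiliary data can be recovered from this walk with failure probability $O(n^{-6})$. Marks are found by differencing. A reading supplies two observations of the same position, whose average has variance $t/2\le3/4$.

Conversely, the walk's observations can be simulated from the auxiliary data within $O(n^{-6})$ in total variation. For each register, cut time into runs at its non-reading steps. On a run of length at least two, its value is known. On a run of length one, replacing its value by zero changes the law of the observation modulo one by $O(n^{-8})$. At the start of a run, the increment of each observed integer part is a uniform integer plus an independent integer of bounded mean absolute value. It too can be simulated within $O(n^{-8})$. The same applies to the coordinate storing $u_i$.

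Since $k\le n$, continuity of conditional entropy proves the claim.

### B.2. The hierarchy

Fix a large integer $T$, and put $K=\lceil\sqrt T\log T\rceil$ and $g=\lfloor\sqrt T/\log^2T\rfloor$. In this subsection, $o(1)$ refers to $T\to\infty$ and is uniform over levels.

A step is a *boundary* with probability $1/2$. A boundary has a level in $\{0,\dots,J\}$, which is at least $j$ with probability $T^{-j}$. Blocks and epochs are defined as in Appendix A. At a step that is not a boundary, the increment of $u_i$ is called a *0-secret*.

For $1\le j\le J$, level $j$ has three kinds of registers: $T^3$ *wires*, $K$ *checks* and one *lock*. Each $(j-1)$-secret is added, when drawn, to a uniformly random public subset of these registers. A boundary of level exactly $j-1$ takes three independent, publicly marked actions:

- with probability $h_j$, to be chosen, it reads one uniformly chosen wire;
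- with probability $1/T$, it reads all the wires;
- with probability $1/T$, it draws a private fair bit, called a *$j$-secret*, and adds it to the lock.

A boundary of level at least $j$ reads the checks and the lock, and adds a fresh private bit to each wire. Under these rules no register is read and written in the same step.

The data of a 0-block are its length and the noisy observations of $u_i$. The data of a $j$-block consist of the data of its $(j-1)$-blocks, the marks concerning level $j$, the changes of the checks and the lock across the block, and the differences between successive readings of each wire. The first reading of a wire is an independent fair bit and can be ignored. Thus the pairs formed by the $j$-secrets and the data are i.i.d. over $j$-blocks.

Let $H_j(t)$ be the conditional entropy of a block's $j$-secrets given its data. It is nondecreasing in $t$. The number $a$ of these secrets has mean at most 1 and bounded second moment. So $H_j\le1$. Since $P(\iota>a+s)\le2^{-s}$, we also have $E\iota^2\le C$. Strict concavity gives $H_0(3/2)>H_0(1)$.

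For $j\ge1$, call a $j$-block *suitable* if it has between $T$ and $2T$ sub-blocks, exactly one reading of all wires, and exactly one $j$-secret. This has probability at least an absolute $p_0>0$. Put
$$\gamma=\min\{p_0/2,\;H_0(3/2)-H_0(1)\}.$$

Suppose that $H_{j-1}$ increases by at least $\gamma$ across an interval. On one of $g$ equal subintervals, say $[t^-,t^+]$, it increases by at least $\gamma/g$. Set $h_j=H_{j-1}(t^-)$. We show that, in a suitable block, the entropy of the secret is $o(1)$ at $t^-$ and $1-o(1)$ at $t^+$.

Condition on the number $N$ of sub-blocks and on the position of the reading of all wires, say after sub-block $s_0$. Let $\xi$ collect the $(j-1)$-secrets, and let $\iota_1,\dots,\iota_N$ be the values of $\iota$ for the sub-blocks. With probability $1-o(1)$, the single readings use distinct wires. The registers then disclose the following, with independent uniform coefficients:

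- $K$ linear forms in $\xi$;
- for each single reading, a linear form in the secrets between that reading and the reading of all wires;
- the $j$-secret plus one further linear form $f(\xi)$.

This nested arrangement is a form of sequential random binning [3].

*At $t^-$.* Choose the most probable vector consistent with the first two groups of forms. For a competitor to $\xi$, let $s\le s_0$ be the last sub-block up to $s_0$ where it differs from $\xi$. Let $s'>s_0$ be the first later sub-block where it differs. Use $0$ and $N+1$, respectively, if there is none.

Let $r(s,s')$ count the single readings before sub-block $s$ or after sub-block $s'$. Each of the corresponding forms involves a secret on which the competitor differs. By (H1), the conditional probability of an error with given $(s,s')$ is at most $2^{A(s,s')-K}$, where
$$A(s,s')=\sum_{q\le s}\iota_q+\sum_{q\ge s'}\iota_q-r(s,s').$$
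The $\iota_q$ and the reading indicators all have mean $h_j$. By Kolmogorov's inequality, $\max A(s,s')\le K/2$ with probability $1-O(T/K^2)$. On that event the error probability is $O(T^22^{-K/2})$. So $\xi$, and with it the $j$-secret, is recovered with probability $1-o(1)$.

*At $t^+$.* Let $r$ be the number of forms in the first two groups. The variable $\sum_q\iota_q-r$ has mean at least $T\gamma/g-K$ and variance $O(T)$. It exceeds $\sqrt T$ with probability $1-o(1)$. By (H2), $f(\xi)$ is nearly a fair bit given the other data. The $j$-secret therefore has conditional entropy $1-o(1)$.

For blocks that are not suitable, the conditional entropy is still nondecreasing in $t$. Hence, for large $T$, suitable blocks alone make $H_j$ increase by at least $p_0/2\ge\gamma$. By induction, this holds at level $J$ on an interval $[t^-,t^+]\subset[1,3/2]$ of length $g^{-J}/2$.

### B.3. The unknown parameter

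Replace each $J$-secret by $\theta_v$, where $v$ is a uniform public label in $\{1,\dots,k\}$. The mean epoch length is $S=2T^J$. Put $M=8/p_0$, and choose $J\ge1$ so that
$$Mk\le n/S\le MTk.$$
This is possible when $k\le n/(2MT)$.

Given the marks, consider a complete suitable epoch whose label occurs nowhere else by time $n$. Its bit $\theta_v$ and its data are independent of the remaining bits and data. Its contribution to the conditional entropy of $\theta$ is therefore the one analyzed above. The remaining contribution is nondecreasing in $t$.

Each time $i\le n/2$ starts an epoch with probability $1/S$. That epoch is longer than $n/2$ with probability at most $2S/n\le p_0/4$. So suitable epochs of length at most $n/2$ contribute an expected entropy increase of at least $p_0/4$ per start. Given such an epoch, all other steps avoid its label with probability at least $\{1-1/(kS)\}^n\ge e^{-2MT}$.

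The information about $\theta$ thus falls between $t^-$ and $t^+$ by at least
$$\frac{\lfloor n/2\rfloor}S\cdot\frac{p_0}4\,e^{-2MT}\ge k/C_T.$$
There are $O_T(\log n)$ registers and $O_T(k+\log n)$ marks, so Section B.1 applies. We pad the walk with zero coordinates to reach dimension $\lceil\log^3n\rceil$.

Lemma 1 gives regret at least $kg^J/C_T$. Choosing $T$ so that $\log g/\log T\ge1/2-\epsilon$ completes the proof. □

## Appendix C: Proof of Lemma 2

We use local moment matching, as in Ghosal and van der Vaart [5]. Put $\ell=\lceil n^{2/(D+2)}\rceil$ and $q=\lceil\log n\rceil$. Divide $[-1,1]^D$ into at most $C_D\ell^{D/2}$ cells of diameter at most $\ell^{-1/2}$. By Carathéodory's theorem, the restriction of $G$ to each cell can be replaced by at most $(q+1)^D$ atoms, preserving all moments of degree at most $q$.

Consider a block of at most $\ell$ observations. Moving one step within its cell moves the block's mean by a vector $v$ of norm at most 1. For the standard normal density $\varphi$, the derivative $\partial_v^j\varphi$ is a polynomial of degree $j$ in $v$, with $L^1$ norm at most $\sqrt{j!}$. Replacing the law of one step therefore changes the block's density by at most $2\sum_{j>q}(j!)^{-1/2}$ in $L^1$. This is smaller than every power of $1/n$.

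Replace all the steps in this way, and round atoms and weights to multiples of $n^{-20}$. The resulting laws lie in a finite set $\mathcal H$ with
$$\log|\mathcal H|\le C_D\ell^{D/2}\log^{D+1}n.$$

The prior $\Pi$ first draws a step law uniformly from $\mathcal H$. It then starts each block of length $\ell$ at an independent uniform point of $n^{-20}\mathbb Z^D\cap[-n,n]^D$.

Under $P_G$, let $Z_s$ be the position before block $s$, rounded to this grid. Selecting the approximation of $G$ costs $\log|\mathcal H|$. Now apply the chain rule to $(Z_1,\boldsymbol Y_1,Z_2,\boldsymbol Y_2,\dots)$. Each $Z_s$ costs at most $C_D\log n$.

The two conditional densities $p$ and $p'$ of $\boldsymbol Y_s$ satisfy $\|p-p'\|_1\le C_Dn^{-18}$. Their mixing laws are supported in a ball of radius $C_Dn^{3/2}$, so $\int(p+p')\log^2(p/p')\le C_Dn^6$. By the Cauchy–Schwarz inequality,
$${\rm KL}(p\|p')\le\int|p-p'|\,|\log(p/p')|\le1$$
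for large $n$. Hence ${\rm KL}(P_G\|P_\Pi)\le\log|\mathcal H|+C_D(n/\ell)\log n$, which proves the lemma. □

## References

[1] Arıkan, E. (2009). Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inform. Theory* **55** 3051–3073.

[2] Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[3] Draper, S.C., Chang, C. and Sahai, A. (2014). Lossless coding for distributed streaming sources. *IEEE Trans. Inform. Theory* **60** 1447–1474.

[4] Fan, Z., Guan, L., Shen, Y. and Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

[5] Ghosal, S. and van der Vaart, A.W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

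[6] Greenshtein, E., Mantzura, A. and Ritov, Y. (2019). Nonparametric empirical Bayes improvement of shrinkage estimators with applications to time series. *Bernoulli* **25** 3459–3478.

[7] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

[8] Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

[9] Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

[10] Håstad, J., Impagliazzo, R., Levin, L.A. and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM J. Comput.* **28** 1364–1396.

[11] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

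[12] Merhav, N., Guo, D. and Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. *IEEE Trans. Inform. Theory* **56** 1400–1416.

[13] Moore, E.F. and Shannon, C.E. (1956). Reliable circuits using less reliable relays. *J. Franklin Inst.* **262** 191–208, 281–297.

[14] Mossel, E. (2001). Reconstruction on trees: Beating the second eigenvalue. *Ann. Appl. Probab.* **11** 285–300.

[15] Oliveira, N.L., Lei, J. and Tibshirani, R.J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

[16] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[17] Tsiamis, A. and Pappas, G.J. (2023). Online learning of the Kalman filter with logarithmic regret. *IEEE Trans. Automat. Control* **68** 2774–2789.

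[18] Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* **56** 3712–3720.

[19] Weissman, T. (2010). The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels. *IEEE Trans. Inform. Theory* **56** 4256–4273.

[20] Wyner, A.D. (1975). The wire-tap channel. *Bell System Tech. J.* **54** 1355–1387.
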